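# Exact Tests of Risk Prices When Factor Covariances Change Every Two Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which members of a "factor zoo" are priced when their correlations are strong, unknown and unstable. We observe $K$ traded factors with constant risk prices for $T$ periods. Returns are conditionally Gaussian. Their covariance matrix is constant within each of $G$ known blocks, and may be any function of exogenous variables and of past realized second moments. We construct $p$-values for risk prices that are exact in finite samples, can be adjusted for any selection rule, and give false discovery rate control. Each unknown covariance matrix costs one observation: with nonsingular covariances, tests of exact size can have power if $K\le T-G$ and cannot if $K\ge T-G+2$. Our main theorem is a finite-sample power bound for blocks of two periods, with no sparsity or eigenvalue condition. Suppose that covariances are exogenous and bounded by a multiple of their average, and that per-period Sharpe ratios are $o(1/\log T)$. Then, for $K=o(T/\log^3T)$, our test is asymptotically as powerful as the best test that knows every covariance matrix.

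JEL classification: C12, C58, G12

Keywords: Factor Correlation, Risk Price, Stochastic Discount Factor, Conditional Inference, False Discovery Rate, Stein's Method

## 1 Introduction

Cochrane (2011) asked which of the many proposed factors carry independent information about average returns. Sun (n.d.) argues that correlation is the central obstacle. A redundant factor earns a premium simply by moving with a priced one, so the question must be put to *risk prices*, the coefficients of the stochastic discount factor (SDF). That paper selects factors with the Ordered-Weighted-LASSO (OWL) and then tests the survivors by bootstrap. Its theory concerns the first stage. It treats the covariances as given, and in high dimensions it restricts their eigenvalues. No error guarantee is given for the final list of factors.

Such a guarantee faces a further obstacle, because factor covariances move. To test one factor we must hedge it with all the others, and the correct hedge changes with the covariance matrix. If that matrix changes every few periods, it cannot be estimated.

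We show that it need not be estimated. We work with conditionally Gaussian returns, constant conditional risk prices, and covariances that are constant within known blocks (Assumption 1). We obtain three results.

First, *exact* inference is possible. Rotating the observations within each block produces a reference distribution that is free of all covariance matrices. The resulting $p$-values are exactly uniform under the null hypothesis, whatever the correlations and however heavy-tailed the volatility process. They control the false discovery rate, and a conditional version is exact after any selection rule, including cross-validated OWL.

Second, an unknown covariance matrix costs one observation, whatever its dimension. With nonsingular covariances in $G$ blocks, our test is the most powerful test of exact size. It has nontrivial power when $K\le T-G$, and no test of exact size has any when $K\ge T-G+2$. With the 81 factors and 456 months of Sun (n.d.), the covariance matrix may change every two months. It may not change every month.

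Third, and this is the main result, exactness costs almost no power. For blocks of two periods we prove a finite-sample Gaussian lower bound on power. Its error is small when each block has small statistical leverage and the returns on the SDF portfolio are bounded. For exogenous covariances and small per-period Sharpe ratios, the test attains the power of an oracle who knows all $T/2$ covariance matrices. If these matrices are bounded by a multiple of their average, this holds for $K=o(T/\log^3T)$. Tests of exact size need $K=o(T)$ for this even when the covariance matrix is constant.

The difficulty is that the test conditions on the cumulative returns of $K-1$ other factors. These could reveal the return of the remaining factor and leave nothing to test, which is what happens with blocks of length one. We exclude this by constructing a vector field that moves the tested return and holds all the others fixed. No $K$-dimensional normal approximation is needed.

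### Related literature

This paper builds on exact tests in asset pricing. Gibbons et al. (1989) and Britten-Jones (1999) treat Gaussian returns with a constant covariance matrix. With one block, our test is the $t$-test of Britten-Jones. Beaulieu et al. (2007) allow other specified error distributions. Gungor and Luger (2016) allow time-varying error covariances through sign symmetry, but keep the hedge coefficients constant and use conservative bounds. Here the hedge coefficients may change in every block. Our conditional pricing restriction is of the kind used by Merton (1980) and Bollerslev et al. (1988).

This paper also relates to inference on many factors. Feng et al. (2020) give asymptotic inference on risk prices under sparsity conditions. Harvey et al. (2016) and Komiyama et al. (2021) study multiple testing of factor returns. Our multiple testing and post-selection statements follow from our $p$-values by the arguments of Benjamini and Yekutieli (2001) and Fithian et al. (2014).

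Finally, conditioning on sufficient statistics is classical (Lehmann and Romano (2005)), and rotation tests appear in Langsrud (2005). Barber and Janson (2022) discuss how such conditioning can destroy power. General approximations for exponential families with growing dimension, such as Portnoy (1988) and Tang and Reid (2020), concern $K^2=o(T)$. We know of no earlier efficiency result for an exact conditional test in a non-Gaussian regression with nearly $T$ nuisance coefficients and an arbitrary design. Our proof combines Malliavin's integration by parts with Stein's method, a combination due to Nourdin and Peccati (2009).

## 2 Methodology

Section 2.1 states the model. Section 2.2 explains how the covariance matrices are eliminated, and Section 2.3 defines the test. Section 2.4 establishes its size and power. Section 2.5 applies it to factor selection.

### 2.1 Risk prices with changing covariances

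Let $r_t$ collect the excess returns on $K$ traded factors $f_t$, listed first, and on $N\ge0$ test assets. The SDF is proportional to $1-b'(f_t-E f_t)$, where $b\in\mathbb R^K$ is the vector of risk prices. It prices the assets when $E r_t=\mathrm{cov}(r_t,f_t)\,b$. We impose this equation conditionally.

The $T$ periods are divided into known consecutive blocks of lengths $n_1,\dots,n_G$. Let $R_g$ be the $n_g\times(K+N)$ matrix of returns in block $g$, and let $F_g$ be its first $K$ columns. Write

$$Q_g=R_g'R_g,\qquad \mathcal Q=(Q_1,\dots,Q_G),\qquad A=\sum_{t=1}^T f_t .$$

**Assumption 1:** There is a random element $\zeta$ such that, given $\zeta$ and $R_1,\dots,R_{g-1}$, the rows of $R_g$ are independent $\mathbf N(\Sigma_g b^+,\Sigma_g)$ vectors, where $b^+=(b',0')'$. The matrix $\Sigma_g$ is positive semidefinite and is a measurable function of $\zeta$ and $Q_1,\dots,Q_{g-1}$.

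The law of $\zeta$ and these functions are unknown and unrestricted. Assumption 1 therefore covers exogenous stochastic volatility with no finite moments, breaks in correlation between blocks, and symmetric GARCH recursions updated once per block. It excludes asymmetric responses of volatility to the signs of past returns.

Because $\Sigma_g$ may be singular, a change in a risk price at a known block boundary is also covered. One adds the factor multiplied by a period dummy.

### 2.2 Challenges of unknown covariances

The covariance parameters far outnumber the data. However, when $\Sigma_g$ is nonsingular, the log-density of block $g$ is

$$-\tfrac12\mathrm{tr}(\Sigma_g^{-1}Q_g)+b'F_g'\mathbf 1$$

plus a normalizing term. The unknown matrix meets the data only through $Q_g$, which is unchanged when the observations in the block are rotated.

Let $O_1,\dots,O_G$ be independent, uniformly distributed orthogonal matrices of orders $n_1,\dots,n_G$. We call $(O_1R_1,\dots,O_GR_G)$ the *rotated sample*. Two matrices with the same $Q_g$ differ by an orthogonal transformation, so the law of the rotated sample depends on the data only through $\mathcal Q$. Its vector of cumulative factor returns is

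$$\tilde A=\sum_{g=1}^G F_g'U_g, \tag{1}$$

where $U_g=O_g'\mathbf 1$ is uniform on the sphere of radius $\sqrt{n_g}$ in $\mathbb R^{n_g}$. The product of these spheres has dimension $T-G$.

### 2.3 The rotation test

To test $b_j=0$, we compare $A_j$ with its rotated counterpart, holding the other cumulative returns $A_{-j}$ fixed:

$$p_j^+=\tilde P(\tilde A_j>A_j\mid \tilde A_{-j}=A_{-j})+\omega\,\tilde P(\tilde A_j=A_j\mid \tilde A_{-j}=A_{-j}). \tag{2}$$

Here $\tilde P$ refers to the rotations only, and we fix a measurable version of the conditional law. The variable $\omega$ is independent and uniform on $[0,1]$, and serves to break ties. The two-sided $p$-value is $p_j=2\min\{p_j^+,1-p_j^+\}$. There is no tuning parameter.

Evaluating (2) requires integration over a level set. Markov chain methods are available for this (Besag and Clifford (1989), Diaconis et al. (2013)). We prove nothing about their running time, and our results concern (2) itself.

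### 2.4 Statistical properties

We first establish exactness. We then find how many factors and covariance matrices an exact test can accommodate. Lastly, we bound the power.

**Theorem 2.1 (Exactness).** *Let Assumption 1 hold. Given $\mathcal Q$, the sample has density proportional to $\exp(b'A)$ with respect to the law of the rotated sample. If $b_j=0$, then $p_j^+$ and $p_j$ are uniform on $[0,1]$, conditionally on $(\mathcal Q,A_{-j})$.*

Proof: see appendix A.1.

For the next result, the $\Sigma_g$ range over all nonrandom positive definite matrices. A test has *exact size* $\alpha$ if it rejects with probability $\alpha$ for all such matrices and all $b$ with $b_j=0$.

**Theorem 2.2 (One observation per covariance matrix).** *In this model, let $0<\alpha<1$. The test $p_j^+\le\alpha$ is uniformly most powerful against $b_j>0$ among tests of exact size $\alpha$. Moreover:*

*(i) If $K\le T-G$, its power exceeds $\alpha$ whenever $b_j>0$.*

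*(ii) If $K\ge T-G+2$, every test of exact size $\alpha$ has power $\alpha$ at every alternative.*

Proof: see appendix A.2.

With blocks of length one, part (ii) applies as soon as there are two factors. It does not rule out conservative tests. Among blocks of equal length, pairs are thus the shortest that permit informative exact tests, and we now study their power.

Let $\mathcal G$ be any set of blocks, possibly depending on $\mathcal Q$ and $b$, for which $M=\sum_{g\in\mathcal G}F_g'F_g$ is nonsingular. Define

$$\ell=\max_{g\in\mathcal G}\mathrm{tr}(F_gM^{-1}F_g'),\qquad \kappa=\max_{g\in\mathcal G}\|F_gb\|,$$

$$\mathcal I=\mathrm{cov}\Big(\sum_{g\in\mathcal G}F_g'\mathbf 1\,\Big|\,\mathcal Q\Big),\qquad \theta_j=\frac{b_j}{\sqrt{(\mathcal I^{-1})_{jj}}}.$$

Thus $\ell$ is the largest statistical leverage of a block, which is $2K/T$ in a balanced sample. The number $\kappa$ bounds the returns on the portfolio $b'f_t$, and $\mathcal I$ is the conditional Fisher information. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

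**Theorem 2.3 (Power).** *Let Assumption 1 hold with all $n_g=2$, and let $b_j\ge0$. There is an absolute constant $c_0$ such that, for every $\alpha\in(0,1/2]$ and $\Theta\ge1+z_\alpha$,*

$$P(p_j^+\le\alpha\mid\mathcal Q)\ \ge\ \Phi\big(\min\{\theta_j,\Theta\}-z_\alpha\big)-e^{c_0(1+\kappa)}\big\{(\Theta^4+\log K)\,\ell\big\}^{1/4}. \tag{3}$$

*In addition, $\mathcal I\succeq(1-2\kappa^2)M$.*

Proof: see appendix A.3.

Theorem 2.3 has several implications. First, $\ell$ and $\kappa$ are unchanged by any invertible recombination of the factors. Making factors nearly collinear in this way affects the bound only through $\theta_j$. Second, the set $\mathcal G$ is used only in the analysis. The test is the same for every $\mathcal G$, so outlying blocks can be left out of the bound. Third, the bound remains informative at the small levels needed for multiple testing, since $\Theta$ need only be of order $\sqrt{\log(1/\alpha)}$.

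We next compare the test with an oracle. Let the $\Sigma_g$ be nonrandom, or depend on $\zeta$ only and condition on $\zeta$. Let $\Sigma_g^f$ be the covariance matrix of the factors, suppose that $\mathcal J=2\sum_g\Sigma_g^f$ is nonsingular, and put

$$\theta_j^*=\frac{b_j}{\sqrt{(\mathcal J^{-1})_{jj}}},\qquad L=\max_g\mathrm{tr}(\mathcal J^{-1}\Sigma^f_g),\qquad \varrho^2=\max_g b'\Sigma_g^fb .$$

Here $\varrho$ is the largest per-period Sharpe ratio. If every $\Sigma_g^f$ is at most a constant multiple of the average of these matrices, then $L=O(K/T)$.

**Corollary 2.1 (Oracle power).** *In this setting, with all $n_g=2$ and $b_j\ge0$, no level-$\alpha$ test has power above $\Phi(\theta_j^*-z_\alpha)$, even if it uses the true $\Sigma_g$. If $L\log^3T\to0$ and $\varrho\log T\to0$, then*

$$P(p_j^+\le\alpha)=\Phi(\theta_j^*-z_\alpha)+o(1),$$

*uniformly over such $j$ and over $\alpha\in[T^{-2},1/2]$.*

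Proof: see appendix A.4.

The range of $K$ is sharp up to the logarithms. Suppose that all $\Sigma_g$ equal the identity and that only $b_j$ is nonzero. A test of exact size for pairs also has exact size in the one-block model. By Theorem 2.2, it cannot beat the $t$-test of the intercept in the regression of factor $j$ on the other factors. That test has squared noncentrality $\theta_j^{*2}$ times a Beta variable with mean $1-(K-1)/T$. Oracle power therefore requires $K=o(T)$.

### 2.5 Two stage selection procedure

In the first stage, any measurable rule may select a set of factors, using the test assets and cross-validation if desired. In the second stage, for each selected factor $j$, we compute (2) with one more conditioning event: that the rule also selects $j$ from the rotated sample. Call the result $p_j^{\rm sel}$.

Alternatively, the test can select the factors itself. Sort the two-sided $p$-values as $p_{(1)}\le\dots\le p_{(K)}$, and let $c_K=\sum_{k\le K}1/k$. Select the $k$ smallest, where $k$ is the largest index with $p_{(k)}\le qk/(Kc_K)$. Select none if there is no such index.

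**Corollary 2.2 (Factor selection).** *Let Assumption 1 hold and fix $q\in(0,1)$.*

*(i) If $b_j=0$, then $p_j^{\rm sel}$ is uniform conditionally on $j$ being selected.*

*(ii) For the second procedure, the expected fraction of selected factors with zero risk price is at most $q$.*

*(iii) Under the conditions of Corollary 2.1, the second procedure selects each factor $j$ with probability at least $\Phi\big(|\theta_j^*|-z_{q/(2Kc_K)}\big)-o(1)$.*

Proof: see appendix A.5.

## 3 Conclusion

Under Assumption 1, one can decide which factors are priced, with finite-sample error control, without estimating any correlation. The covariance matrix may change every two periods. Under the conditions of Corollary 2.1, not knowing it costs no power asymptotically, even with nearly as many factors as observations.

The results are theoretical, and we report no simulation or empirical study. They require traded factors and covariances that are constant within blocks. The power bound covers the test (2), and not its post-selection version. Asymmetric volatility feedback, nontraded factors and provably fast computation remain open.

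## References

Barber, R. F. and L. Janson (2022): "Testing Goodness-of-Fit and Conditional Independence with Approximate Co-sufficient Sampling," *Annals of Statistics*, 50, 2514–2544.

Beaulieu, M.-C., J.-M. Dufour, and L. Khalaf (2007): "Multivariate Tests of Mean-Variance Efficiency with Possibly Non-Gaussian Errors," *Journal of Business and Economic Statistics*, 25, 398–410.

Benjamini, Y. and D. Yekutieli (2001): "The Control of the False Discovery Rate in Multiple Testing under Dependency," *Annals of Statistics*, 29, 1165–1188.

Besag, J. and P. Clifford (1989): "Generalized Monte Carlo Significance Tests," *Biometrika*, 76, 633–642.

Bollerslev, T., R. F. Engle, and J. M. Wooldridge (1988): "A Capital Asset Pricing Model with Time-Varying Covariances," *Journal of Political Economy*, 96, 116–131.

Britten-Jones, M. (1999): "The Sampling Error in Estimates of Mean-Variance Efficient Portfolio Weights," *Journal of Finance*, 54, 655–671.

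Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011): *Normal Approximation by Stein's Method*, Springer.

Cochrane, J. H. (2011): "Presidential Address: Discount Rates," *Journal of Finance*, 66, 1047–1108.

Diaconis, P., S. Holmes, and M. Shahshahani (2013): "Sampling from a Manifold," *IMS Collections*, 10, 102–125.

Feng, G., S. Giglio, and D. Xiu (2020): "Taming the Factor Zoo: A Test of New Factors," *Journal of Finance*, 75, 1327–1370.

Fithian, W., D. Sun, and J. Taylor (2014): "Optimal Inference after Model Selection," arXiv:1410.2597.

Gibbons, M. R., S. A. Ross, and J. Shanken (1989): "A Test of the Efficiency of a Given Portfolio," *Econometrica*, 57, 1121–1152.

Gungor, S. and R. Luger (2016): "Multivariate Tests of Mean-Variance Efficiency and Spanning with a Large Number of Assets and Time-Varying Covariances," *Journal of Business and Economic Statistics*, 34, 161–175.

Harvey, C. R., Y. Liu, and H. Zhu (2016): "… and the Cross-Section of Expected Returns," *Review of Financial Studies*, 29, 5–68.

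Komiyama, J., M. Abe, K. Nakagawa, and K. McAlinn (2021): "Controlling False Discovery Rates under Cross-Sectional Correlations," arXiv:2102.07826.

Langsrud, Ø. (2005): "Rotation Tests," *Statistics and Computing*, 15, 53–60.

Lehmann, E. L. and J. P. Romano (2005): *Testing Statistical Hypotheses*, 3rd ed., Springer.

Merton, R. C. (1980): "On Estimating the Expected Return on the Market," *Journal of Financial Economics*, 8, 323–361.

Nourdin, I. and G. Peccati (2009): "Stein's Method on Wiener Chaos," *Probability Theory and Related Fields*, 145, 75–118.

Portnoy, S. (1988): "Asymptotic Behavior of Likelihood Methods for Exponential Families When the Number of Parameters Tends to Infinity," *Annals of Statistics*, 16, 356–366.

Sun, C. (n.d.): "Dissecting the Factor Zoo: A Correlation-Robust Approach," working paper, Queen Mary University of London.

Tang, Y. and N. Reid (2020): "Modified Likelihood Root in High Dimensions," *Journal of the Royal Statistical Society B*, 82, 1349–1369.

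Tropp, J. A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

## Appendix

## A Proof of theorems

### A.1 Proof of Theorem 2.1

Let $P^0$ be the law obtained with the same $\zeta$ and the same covariance functions, but with zero conditional means. The mean $\Sigma_gb^+$ lies in the range of $\Sigma_g$. Multiplying the conditional likelihood ratios therefore gives

$$\frac{dP}{dP^0}=\exp\Big(b'A-\frac12\sum_g n_g\,b^{+\prime}\Sigma_gb^+\Big). \tag{A.1}$$

Under $P^0$, multiplying each $R_g$ on the left by a fixed orthogonal matrix preserves the joint law of $(\zeta,R_1,\dots,R_G)$. This follows by induction on $g$, because each block is conditionally a matrix of independent centered Gaussian rows, and no $Q_g$ changes. Hence, under $P^0$ and given $(\zeta,\mathcal Q)$, the sample has the law of the rotated sample.

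The sum in (A.1) is a function of $(\zeta,\mathcal Q)$. Under $P$, the conditional density is therefore proportional to $\exp(b'A)$. This law does not involve $\zeta$, which proves the first claim.

Now condition also on $A_{-j}$. The density becomes proportional to $\exp(b_jA_j)$. When $b_j=0$, the sample has exactly the conditional law used in (2). The randomized probability integral transform then shows that $p_j^+$ is uniform, and so is $p_j$. ∎

We record two consequences. Fix $\mathcal Q$ and matrices $X_g$ with $X_g'X_g=F_g'F_g$. By (1), the vectors $F_g'\mathbf 1$ have the same conditional law as the vectors $X_g'u_g$, where

$$u_1,\dots,u_G\text{ are independent, and }u_g\text{ has density}\propto\exp(u_g'X_gb)\text{ on }\{\|u_g\|^2=n_g\}. \tag{A.2}$$

**Lemma 1.** *Consider tests, based on the sample or on $u$ in (A.2), whose null rejection probability given $(\mathcal Q,A_{-j})$ is at most $\alpha$. Among them, $p_j^+\le\alpha$ has the greatest conditional power against every $b_j>0$.*

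*Proof.* The conditional likelihood ratio is proportional to $\exp(b_jA_j)$. Apply the Neyman–Pearson lemma. ∎

### A.2 Proof of Theorem 2.2

Under the null hypothesis, the sample belongs to an exponential family with sufficient statistic $(\mathcal Q,A_{-j})$. The natural parameters $(\Sigma_1^{-1},\dots,\Sigma_G^{-1},b_{-j})$ range over an open set. The statistic is therefore complete (Lehmann and Romano (2005), Theorem 4.3.1). A test of exact size thus has conditional size $\alpha$ given $(\mathcal Q,A_{-j})$, and Lemma 1 gives the optimality claim.

Let $\mathcal M$ be the product of the spheres in (A.2), a manifold of dimension $T-G$. The stacked $T\times K$ matrix of factor returns has a Lebesgue density. It suffices to study the law (1) for almost every matrix $X$ in its place.

(i) Fix $u\in\mathcal M$. Since $K\le T-G$, for almost every $X$ the map $X'$ sends the tangent space at $u$ onto $\mathbb R^K$. By Fubini's theorem, for almost every $X$, the map $u\mapsto X'u$ is a submersion at almost every $u$. Hence $\tilde A$ has a density, and $\tilde A_j$ has a continuous conditional law given $\tilde A_{-j}$. Tilting this law by $\exp(b_j\tilde A_j)$ with $b_j>0$ strictly increases the probability of its upper $\alpha$-tail.

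(ii) Fix $u\in\mathcal M$. The set

$$\{(Y,\bar u):\ Y\in\mathbb R^{T\times(K-1)},\ \bar u\in\mathcal M\setminus\{u\},\ Y'(\bar u-u)=0\}$$

is a smooth manifold of dimension $T-G+(T-1)(K-1)$. This is less than $T(K-1)$, so its projection on the first coordinate is a null set. By Fubini's theorem, for almost every $X$, the map $u\mapsto X_{-j}'u$ is injective on a set of full measure.

Consequently $A_j$ is almost surely a function of $(\mathcal Q,A_{-j})$. The conditional law of the sample given this statistic does not depend on $b_j$. A test with conditional size $\alpha$ therefore has power $\alpha$. ∎

### A.3 Proof of Theorem 2.3

We use the following form of the matrix Chernoff inequality (Tropp (2012), Theorem 1.1 and Remark 5.3).

**Lemma 2.** *Let $\Gamma$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $a$, and let $\mu=\lambda_{\min}(E\Gamma)$. For $0\le x\le1$,*

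$$P\big(\lambda_{\min}(\Gamma)\le(1-x)\mu\big)\le K\exp\big(-x^2\mu/(2a)\big).$$

We work in the model (A.2). By Lemma 1, it suffices to prove (3) for the test that also conditions on $u_g$ for $g\notin\mathcal G$. This is the rotation test computed from the blocks in $\mathcal G$, so we discard the other blocks.

Throughout this proof, $x\lesssim y$ and $x=O(y)$ mean that $|x|\le e^{c(1+\kappa)}y$ for an absolute constant $c$. The bound (3) is trivial unless

$$(\Theta^4+\log K)\,\ell\le e^{-4c_0(1+\kappa)}. \tag{A.3}$$

We assume (A.3), with $c_0$ large relative to the finitely many constants $c$ below. Put

$$\delta=\Theta\sqrt\ell,\qquad \varepsilon=\sqrt{\Theta\delta}=\Theta\ell^{1/4},\qquad \theta=\theta_j .$$

**Step 1: Normalization.** Write $u_g=\sqrt2(\cos\phi_g,\sin\phi_g)'$ and $\eta=X_gb$. Under the uniform law $E_0$, we have $E_0u_gu_g'=I_2$. The density of $u_g$ relative to this law lies between $e^{-2\sqrt2\kappa}$ and $e^{2\sqrt2\kappa}$. A variance is a minimum of second moments, so

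$$e^{-2\sqrt2\kappa}I_2\preceq\mathrm{cov}(u_g)\preceq2I_2 .$$

By the symmetry $u_g\mapsto-u_g$,

$$E(a'u_g)^2=\frac{E_0[(a'u_g)^2\cosh(\eta'u_g)]}{E_0\cosh(\eta'u_g)}\ge\frac{\|a\|^2}{\cosh(\sqrt2\|\eta\|)}\ge(1-\|\eta\|^2)\|a\|^2 .$$

Also $\|Eu_g\|=\sqrt2\,I_1(k)/I_0(k)$ with $k=\sqrt2\|\eta\|$, where in this formula $I_0,I_1$ are modified Bessel functions. Their power series give $I_1(k)\le kI_0(k)/2$, so $\|Eu_g\|\le\|\eta\|$. Hence $\mathrm{cov}(u_g)\succeq(1-2\kappa^2)I_2$, which proves the last claim of the theorem.

Orthonormalize the columns of the stacked matrix $X$ in the inner product $\mathrm{cov}(u)$, taking column $j$ last. This gives a matrix $B=(Z,w)$ with $\mathrm{cov}(B'u)=I_K$. The columns of $Z$ span those of $X_{-j}$, and $Xb=Z\beta+\theta w$ for some $\beta$. Let $B_g$ and $w_g$ denote the rows of block $g$. Since $B$ and $X$ have the same column space,

$$B'B\succeq\tfrac12I_K,\qquad \|B'B\|\lesssim1,\qquad \|B_g\|_F^2\lesssim\ell . \tag{A.4}$$

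Put $v=Z'u$, $W=w'u$ and $S=(v',W)'$. Conditioning on $A_{-j}$ is conditioning on $v$. Given $v$, the variable $A_j$ is an increasing affine function of $W$.

Let $P_s$ have density proportional to $\exp(\beta'v+sW)$, and let $m_s=E_sW$. The true law is $P_\theta$, and $P_0$ satisfies the null hypothesis. For $|s-\theta|\le\Theta$, the density of each $u_g$ under $P_s$ is $1+O(\delta)$ times its density under $P_\theta$. Therefore

$$\|\mathrm{cov}_s(S)-I_K\|\lesssim\delta . \tag{A.5}$$

In Steps 2 and 3 we fix such an $s$ and take expectations under $P_s$.

**Step 2: A vector field that holds $v$ fixed.** Let $\partial_g=\partial/\partial\phi_g$, and let $\pi_g$ be the density of $\phi_g$. For a Lipschitz vector field $\xi$ on the torus of angles, define

$$\mathcal D\xi=-\sum_g\big(\partial_g\xi_g+\xi_g\,\partial_g\log\pi_g\big).$$

Integration by parts gives $E[H\,\mathcal D\xi]=E[\xi\cdot\nabla H]$ for Lipschitz $H$. Applying this twice gives

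$$E(\mathcal D\xi)^2=E\sum_{g,h}\partial_g\xi_h\,\partial_h\xi_g-E\sum_g\xi_g^2\,\partial_g^2\log\pi_g\ \lesssim\ E\|\nabla\xi\|_F^2+E\|\xi\|^2 . \tag{A.6}$$

The identity holds for smooth fields and extends to Lipschitz fields by mollification. The inequality uses $|\partial_g^2\log\pi_g|\le\sqrt2(\kappa+1)$.

Put $y_g=B_g'u_g$ and $z_g=\partial_gy_g$. Then $S=\sum_gy_g$, $\partial_gz_g=-y_g$, and

$$y_gy_g'+z_gz_g'=2B_g'B_g . \tag{A.7}$$

In particular, $\|y_g\|^2+\|z_g\|^2\lesssim\ell$.

We start from the field

$$\xi^0_g(\phi_g)=-\frac1{\pi_g(\phi_g)}\int_0^{\phi_g}\big(w_g'u_g-Ew_g'u_g\big)\,\pi_g\,d\phi .$$

It is periodic, because the integral over the whole circle vanishes. It satisfies

$$\mathcal D\xi^0=W-m_s,\qquad |\xi_g^0|+|\partial_g\xi_g^0|\lesssim\|w_g\| .$$

Let $e$ be the last coordinate vector of $\mathbb R^K$, and let

$$\gamma=e-\sum_gz_g\xi_g^0 .$$

The sum is the derivative of $S$ along $\xi^0$. Its mean is $E[S\,\mathcal D\xi^0]=\mathrm{cov}_s(S,W)$, which is within $O(\delta)$ of $e$ by (A.5). Its terms are independent, and the $g$th term and its derivative have norm $O(\sqrt\ell\,\|w_g\|)$. Since $\|w\|\lesssim1$ and $\ell\le\delta^2$,

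$$E\|\gamma\|^2\lesssim\delta^2,\qquad \sum_h\|\partial_h\gamma\|^2\lesssim\ell . \tag{A.8}$$

We now remove the discrepancy $\gamma$. Let $\Gamma=\sum_gz_gz_g'$. By (A.4) and (A.7), $\|\Gamma\|\lesssim1$. Under the uniform law, $E_0z_gz_g'=B_g'B_g$. The lower bound on the densities therefore gives $E\Gamma\succeq4\lambda I_K$ for a number $\lambda>0$ with $1/\lambda\lesssim1$.

Apply Lemma 2 with $x=1/2$ and a norm bound $a\lesssim\ell$. By (A.3), $\log K\le\lambda/(4a)$. Hence

$$P\big(\lambda_{\min}(\Gamma)\le2\lambda\big)\le Ke^{-\lambda/(2a)}\le e^{-\lambda/(4a)}\lesssim\ell . \tag{A.9}$$

Define the Lipschitz cutoff

$$\chi=\min\big\{1,\ (\lambda_{\min}(\Gamma)/\lambda-1)_+\big\}.$$

We have $\partial_h\Gamma=-(y_hz_h'+z_hy_h')$. Wherever $\lambda_{\min}(\Gamma)$ is differentiable, its $h$th derivative is $x'(\partial_h\Gamma)x$ for a unit eigenvector $x$ that does not depend on $h$. By (A.7), this is at most $2\|B_hx\|^2$ in absolute value. Thus (A.4) gives $\|\nabla\chi\|^2\lesssim\ell$.

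Where $\Gamma$ is invertible, put $\psi=\Gamma^{-1}\gamma$ and $\xi_g^1=z_g'\psi$. Define

$$\xi=\chi\,(\xi^0+\xi^1),$$

with $\xi=0$ where $\chi=0$. This field is Lipschitz, and

$$\sum_g\xi_g\,\partial_gS=\chi\,(e-\gamma+\Gamma\psi)=\chi e . \tag{A.10}$$

So $\xi$ moves $W$ and leaves every coordinate of $v$ fixed.

It remains to show that $\xi$ is close to $\xi^0$. Where $\lambda_{\min}(\Gamma)\ge\lambda$, we have $\|\psi\|\lesssim\|\gamma\|$ and $\|\xi^1\|^2=\psi'\Gamma\psi\lesssim\|\gamma\|^2$. Furthermore,

$$\partial_h\xi_g^1=-\mathbf 1\{g=h\}\,y_g'\psi+z_g'\partial_h\psi,\qquad \partial_h\psi=\Gamma^{-1}\big(\partial_h\gamma-(\partial_h\Gamma)\psi\big).$$

By (A.7), $\|(\partial_h\Gamma)\psi\|\lesssim\sqrt\ell\,\|B_h\psi\|$. Summing squares and using (A.4) and (A.8),

$$\|\nabla\xi^1\|_F^2\lesssim\|\psi\|^2+\sum_h\|\partial_h\psi\|^2\lesssim\|\gamma\|^2+\ell .$$

Thus the right side of (A.6), evaluated at $\chi\xi^1$, is $O(\delta^2)$.

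The field $(1-\chi)\xi^0$ and its gradient have norm $O(1)$. They vanish outside the event in (A.9), so they contribute $O(\ell)$. Since $\xi-\xi^0=\chi\xi^1-(1-\chi)\xi^0$, we conclude from (A.6) that

$$E\big(\mathcal D\xi-(W-m_s)\big)^2\lesssim\delta^2 . \tag{A.11}$$

**Step 3: Conditional normality.** Let $H(v,W)$ be continuously differentiable. By (A.10), $E[H\,\mathcal D\xi]=E[\chi\,\partial_WH]$. Together with (A.9) and (A.11), this gives

$$\big|E_s[\partial_WH-(W-m_s)H]\big|\lesssim\delta\,\big(\|H\|_\infty+\|\partial_WH\|_\infty\big). \tag{A.12}$$

No derivative with respect to $v$ appears on the right.

Let $\mathcal N$ be an independent standard normal variable. Let $\varphi(v,x)$ be smooth and compactly supported, with $|\varphi|\le1$. For each $v$, the Stein equation

$$\partial_xH-xH=\varphi(v,x)-E\varphi(v,\mathcal N)$$

has a solution with $|H|\le\sqrt{2\pi}$ and $|\partial_xH|\le4$ (Chen et al. (2011), Lemma 2.4). Its integral formula shows that it is smooth in $(v,x)$. Apply (A.12) with $x=W-m_s$ and take the supremum over $\varphi$. The laws of $(v,W-m_s)$ and $(v,\mathcal N)$ are then within $O(\delta)$ in total variation.

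Let $d_s(v)$ be the total variation distance between the conditional law of $W-m_s$ given $v$ and $\mathbf N(0,1)$. We have shown that

$$E_s\,d_s(v)\lesssim\delta . \tag{A.13}$$

Next take $H$ to be a function of $v$ alone. Then (A.12) gives

$$\Big|\frac d{ds}E_sH(v)\Big|=\big|E_s[H(v)(W-m_s)]\big|\lesssim\delta\|H\|_\infty .$$

Let $P_s^v$ be the law of $v$ under $P_s$. Integrating in $s$, we obtain

$$\|P_s^v-P_{s'}^v\|_{TV}\lesssim\Theta\delta=\varepsilon^2\qquad\text{for } s,s'\in[\theta-\Theta,\theta+\Theta]. \tag{A.14}$$

**Step 4: The critical value.** An additive error is not enough when $\alpha$ is small, so we compute the null tail by tilting. Put $s_0=\theta-\min\{\theta,\Theta\}\ge0$. For $t\in[0,\Theta]$, put $s_1=s_0+t$. Then

$$\frac{dP_{s_0}}{dP_{s_1}}=\exp\big(-t(W-m_{s_1})-D\big),\qquad D=\int_0^tx\,\mathrm{var}_{s_0+x}(W)\,dx .$$

By (A.5), $D=t^2/2+O(t^2\delta)$.

Let $\Lambda=dP^v_{s_1}/dP^v_{s_0}$. Given $v$, the law of $W$ is stochastically increasing in $s$. Hence

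$$\begin{aligned}P_0(W\ge m_{s_1}\mid v)&\le P_{s_0}(W\ge m_{s_1}\mid v)\\&=\Lambda(v)\,e^{-D}\,E_{s_1}\big[e^{-t(W-m_{s_1})}\mathbf 1\{W\ge m_{s_1}\}\mid v\big]\\&\le\Lambda(v)\,e^{-D}\big(e^{t^2/2}\bar\Phi(t)+d_{s_1}(v)\big).\end{aligned} \tag{A.15}$$

Consider the set

$$\mathcal V=\{v:\ \Lambda(v)\le1+\varepsilon,\ \ d_{s_1}(v)\le\varepsilon/\Theta\}.$$

By (A.14),

$$P_{s_1}(\Lambda>1+\varepsilon)\le(1+1/\varepsilon)\,\|P^v_{s_1}-P^v_{s_0}\|_{TV}\lesssim\varepsilon .$$

By (A.13) and Markov's inequality, $P_{s_1}(d_{s_1}>\varepsilon/\Theta)\lesssim\Theta\delta/\varepsilon=\varepsilon$. Using (A.14) once more gives $P_\theta(v\notin\mathcal V)\lesssim\varepsilon$.

The quantity $(1+t)e^{t^2/2}\bar\Phi(t)$ is bounded below by an absolute constant, and $t^2\delta\le t\varepsilon$. On $\mathcal V$, the bound (A.15) is therefore at most

$$\bar\Phi(t)\exp\big(c_1\varepsilon(1+t)\big),$$

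where $c_1\lesssim1$ does not depend on $t$.

Choose $t=z_\alpha+6c_1\varepsilon$. By (A.3), $t\le z_\alpha+1\le\Theta$. The normal hazard rate at $x\ge0$ is at least $(1+x)/3$, so

$$\bar\Phi(t)\le\alpha\exp\big(-2c_1\varepsilon(1+z_\alpha)\big).$$

Since $1+t\le2(1+z_\alpha)$, the bound (A.15) is at most $\alpha$ on $\mathcal V$. The test thus rejects whenever $v\in\mathcal V$ and $W\ge m_{s_1}$.

By (A.13) at $s=\theta$, the power is at least $\Phi(m_\theta-m_{s_1})-O(\varepsilon)$. Finally, $dm_s/ds=\mathrm{var}_s(W)$, so (A.5) gives

$$m_\theta-m_{s_1}=\theta-s_1+O(\Theta\delta)=\min\{\theta,\Theta\}-z_\alpha+O(\varepsilon).$$

Since $\varepsilon=(\Theta^4\ell)^{1/4}$, this proves (3). ∎

### A.4 Proof of Corollary 2.1

When the $\Sigma_g$ are known, $A\sim\mathbf N(\mathcal Jb,\mathcal J)$ is sufficient by (A.1). Let $e_j$ be the $j$th coordinate vector. The parameter $b-b_j\mathcal J^{-1}e_j/(\mathcal J^{-1})_{jj}$ satisfies the null hypothesis and lies at Mahalanobis distance $\theta_j^*$ from $b$. The Neyman–Pearson lemma gives the upper bound.

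For the lower bound, all constants are absolute. Note that $K\le TL$, so $\log K\le\log T$ for large $T$. For a sufficiently large constant $c$, let $\mathcal G$ consist of the blocks with

$$\mathrm{tr}(F_g\mathcal J^{-1}F_g')\le cL\log T,\qquad \|F_gb\|\le c\varrho\sqrt{\log T}.$$

This set depends on the sample only through $\mathcal Q$.

In block $g$, the vector $\mathcal J^{-1/2}f_t$ is Gaussian, with covariance of trace at most $L$ and mean of squared norm at most $L\varrho^2$. The variable $b'f_t$ has mean and variance at most $\varrho^2$. Gaussian concentration therefore gives $P(g\notin\mathcal G)\le T^{-2}$.

For any vector $a$, we have $E\|F_ga\|^2\ge2a'\Sigma_g^fa$ and $E\|F_ga\|^4=O\big((a'\Sigma^f_ga)^2\big)$. By the Cauchy–Schwarz inequality, $EM\succeq(1-O(1/T))\mathcal J$.

Apply Lemma 2 to $\mathcal J^{-1/2}M\mathcal J^{-1/2}$, whose summands are independent and have norm at most $cL\log T$. With probability at least $1-1/T$,

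$$M\succeq\big(1-O(\sqrt L\log T)\big)\mathcal J .$$

On this event, $\ell=O(L\log T)$ and $\kappa^2=O(\varrho^2\log T)$. The last claim of Theorem 2.3 then gives

$$\theta_j\ge\theta_j^*\big(1-O(\sqrt L\log T+\varrho^2\log T)\big).$$

Take $\Theta=4\sqrt{\log T}$. For $\alpha\ge T^{-2}$, we have $\Theta-z_\alpha\ge2\sqrt{\log T}$. The assumptions give $\min\{\theta_j,\Theta\}\ge\min\{\theta_j^*,\Theta\}-o(1)$. The error term in (3) is $O\big((L\log^3T)^{1/4}\big)=o(1)$. Averaging (3) over $\mathcal Q$ completes the proof. ∎

### A.5 Proof of Corollary 2.2

(i) If the rule is randomized, condition on its independent randomization. Under $b_j=0$ and given $(\mathcal Q,A_{-j})$, the sample and the rotated sample have the same law by Theorem 2.1. This remains true after conditioning both on the selection of $j$. The randomized probability integral transform applies as before.

(ii) The stated procedure has false discovery rate at most $q$ for arbitrarily dependent $p$-values that are uniform under their null hypotheses (Benjamini and Yekutieli (2001), Theorem 1.3). Theorem 2.1 supplies such $p$-values.

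(iii) The procedure selects $j$ whenever $p_j\le q/(Kc_K)$. Apply Corollary 2.1 with $\alpha=q/(2Kc_K)$, which exceeds $T^{-2}$ for large $T$. If $b_j<0$, first change the sign of factor $j$. ∎
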